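# Fast convergence of Gutmann's radial basis function method at smooth interior minima, with exact or sharply bounded noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove convergence rates for Gutmann's RBF method with linear, thin plate and cubic splines, and for an extension whose response surfaces pass through the error bars of noisy data. We use one explicit cycle of target values, which needs no information about the objective or the noise distribution. The objective $f$ is assumed to lie in the native space and to be sufficiently smooth near its global minimisers, which must be interior points. For exact data and nondegenerate minimisers, the error decays geometrically in the number $n$ of evaluations, in every dimension $d$. For random noise that does not vanish, but comes within $t$ of each of its known bounds with probability of order $t^\alpha$, accuracy $\delta$ is almost surely reached after $O\big(\log^2(1/\delta)\int (f-\min f+\delta)^{-\alpha-d/2}\big)$ evaluations. For uniform noise and nondegenerate minimisers the error is thus $O(n^{-1}\log^2 n)$. For a family of noise distributions covering $0<\alpha<2$, we prove a lower bound of the same order up to logarithms, valid for every method that is reliable under small $C^2$ perturbations of $f$.

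**Keywords** Global optimisation · Radial basis functions · Convergence rates · Bounded noise · Relaxed interpolation

**Mathematics Subject Classification** 90C26 · 90C56 · 65D12

## 1 Introduction

We study how many evaluations a response surface method needs to approximate

$$f^*=\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is the closure of a nonempty bounded open set and $f$ is continuous and expensive. As in the fixed noise model of Banholzer, Fliege and Werner [2], the $i$-th evaluation returns a value $\hat f_i$ and a bound $\epsilon_i$ such that

$$a_i:=\hat f_i-\epsilon_i\ \le\ f(x_i)\ \le\ \hat f_i+\epsilon_i=:b_i .\tag{2}$$

We suppose that $0\le\epsilon_i\le\bar\epsilon$ for a constant $\bar\epsilon$. The data are *exact* if all $\epsilon_i$ are zero. After $n$ evaluations we report $U_n=\min_{i\le n}b_i$ and a sample point $x^{(n)}$ at which this minimum is attained. Since $f^*\le f(x^{(n)})\le U_n$, we measure the error by $U_n-f^*$.

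The RBF method of Gutmann [10] evaluates $f$ where a target value can be reached by the least bumpy surface consistent with the data. Gutmann proved that, for linear, thin plate and cubic splines and suitable targets, the iterates are dense. Banholzer et al. [2] extended the method and the density theorem to noisy data by regularised least squares, and obtained convergence when the error bounds tend to zero. Density, however, does not distinguish these methods from a grid search. We know of no published rate for the RBF method in dimension $d\ge2$.

For the related Gaussian process methods, much is known in the worst case over a ball of the native space; see Bull [4] and, for recent results, Liu [16]. With exact data and a kernel as smooth as $r^\nu$, the optimal worst-case error has order $n^{-\nu/(2d)}$. For the cubic spline in dimension 30 this is $n^{-1/20}$.

Much faster rates at well-behaved minima are known for methods built on partitions or nested grids. Examples are the rectangular partition method of Calvin et al. [5], which is derived from the P-algorithm, and the tree search of Bartlett et al. [3]. The Gaussian process methods in [7, 15, 19] are also of this kind. All of them are localised by construction. The RBF method has no partition and no trust region: it fits one global surface to all the data, however irregularly they are spaced.

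Noise that approaches its bounds with appreciable probability is known to permit faster estimation than Gaussian noise. See Jirak et al. [14] for regression and Huang et al. [13] for Lipschitz interpolation. Scharnhorst et al. [18] compute the envelope of all native space functions of bounded norm that respect the error bars. Costa and Nannicini [6] use the least bumpy surface within error bars in an implementation of Gutmann's method.

We show that the RBF method localises by itself if its targets run through a suitable cycle. Consider the linear, thin plate or cubic spline. Let $f$ lie in the native space and be sufficiently smooth near its global minimisers, and let these be interior points (Assumption 2). Our main result, Theorem 2, gives the following.

1. For exact data and nondegenerate minimisers, Gutmann's original algorithm with our targets satisfies $U_n-f^*=O(e^{-cn})$ for some $c>0$.
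2. Suppose that the noise comes within $t$ of either bound with probability of order $t^\alpha$ (Assumption 1). With interpolation replaced by (2), the algorithm almost surely reaches accuracy $\delta$ after $O(I_\alpha(\delta)\log^2(1/\delta))$ evaluations, where

$$I_\alpha(\delta)=\int_{\mathcal X}\frac{dx}{(f(x)-f^*+\delta)^{\alpha+d/2}} .\tag{3}$$

Integrals like (3) describe the complexity of certified Lipschitz optimisation [1, 12], and Theorem 4 gives a corresponding lower bound here. At nondegenerate minimisers and for $\alpha>0$ we have $I_\alpha(\delta)=O(\delta^{-\alpha})$. Under uniform noise, finding the global minimum then costs no more, up to logarithms and a constant factor, than measuring one function value to the same accuracy. The constants depend on $d$ and $f$, but these orders do not.

The proof combines a local energy estimate with a counting argument. The estimate is a Caccioppoli inequality. Related cut-off arguments give decay of Lagrange functions on quasi-uniform points [11], and our tail term is modelled on nonlocal regularity theory [8]. The counting argument is in the spirit of the eluder dimension [17].

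Section 2 recalls Gutmann's method, and Sect. 3 proves the local estimate. Section 4 describes the algorithm, which is analysed in Sect. 5. Section 6 treats an example, and Sect. 7 concludes.

## 2 Gutmann's RBF method

Let $\phi(r)$ be $-r$, $r^2\log r$ or $r^3$, and let $\nu=1,2,3$ accordingly. Put

$$\sigma=\nu/2<2,\qquad k=(d+\nu)/2\ge1 .$$

Let $\mathcal P$ consist of the constants if $\nu=1$, and of the affine functions otherwise. A *spline* is a function $s=\sum_i\lambda_i\phi(\|\cdot-z_i\|_2)+p$ with $p\in\mathcal P$, where the functional $u\mapsto\sum_i\lambda_iu(z_i)$ annihilates $\mathcal P$. Its bumpiness is given by $\|s\|_\phi^2=\sum_i\lambda_is(z_i)$.

Gutmann's method starts from a $\mathcal P$-unisolvent set $\{x_1,\dots,x_{n_0}\}$. In iteration $n$ it forms the spline interpolant $s_n$ and chooses a target $f_n^*\le\min_{\mathcal X}s_n$ that is smaller than all observed values. The point $x_{n+1}$ is the $y\in\mathcal X$ for which the interpolant to the data and to $(y,f_n^*)$ is least bumpy.

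**The native space.** Write $Q(x,r)=x+[-r,r]^d$, $u_{x,r}(y)=u(x+ry)$ and $\Lambda=(-\Delta)^{1/2}$. We norm $H^k=H^k(\mathbb R^d)$ by $\|u\|_{H^k}^2=\|u\|_{L^2}^2+\|\Lambda^ku\|_{L^2}^2$. After multiplying $\phi$ by a positive constant, its native space $\mathcal N$ on $\mathbb R^d$ has the following standard properties; see Duchon [9] and Wendland [20, Chap. 10].

**(N1)** $\mathcal N$ is a space of continuous functions with a semi-inner product $\langle\cdot,\cdot\rangle_\phi$ whose null space is $\mathcal P$, and $\mathcal N/\mathcal P$ is complete. It contains each spline $s$, and $\langle s,u\rangle_\phi=\sum_i\lambda_iu(z_i)$. Moreover, $\|u_{x,r}\|_\phi=r^\sigma\|u\|_\phi$.

**(N2)** Compactly supported $u,v\in H^k$ belong to $\mathcal N$, with $\langle u,v\rangle_\phi=(\Lambda^ku,\Lambda^kv)_{L^2}$. For $u\in\mathcal N$ and $\psi\in C_c^\infty$ we have $\langle u,\psi\rangle_\phi=\int u\,\Lambda^{2k}\psi$.

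**(N3)** For $\omega\in C_c^\infty$ and a finite unisolvent set $\Xi$, we have $\|\omega u\|_{H^k}\le C_{\omega,\Xi}(\|u\|_\phi+\max_\Xi|u|)$ for all $u\in\mathcal N$.

Applying (N1) and the Cauchy–Schwarz inequality to the error of polynomial interpolation gives

$$|u(y)|\le C_\Xi(1+\|y\|_2)^2\big(\|u\|_\phi+\max_\Xi|u|\big).\tag{4}$$

Since $k-d/2\ge1/2$, the space $H^k$ embeds in $C^{0,1/4}$. Hence (N3) and scaling give

$$|u(y)-u(y')|\le C\Big(\frac{\|y-y'\|_2}{r}\Big)^{1/4}\Big(r^\sigma\|u\|_\phi+\sup_{Q(x,r)}|u|\Big),\qquad y,y'\in Q(x,2r),\tag{5}$$

and, for every cube $Q$ of side $h$,

$$\min_{p\text{ affine}}\ \sup_Q|u-p|\le C_0h^\sigma\|u\|_\phi .\tag{6}$$

The constants in (5) and (6) depend only on $d$ and $\nu$, and we take $C_0\ge1$.

## 3 Approximation with radial basis functions

The functions consistent with the first $n\ge n_0$ observations form the convex set

$$\mathcal K_n=\{u\in\mathcal N:\ a_i\le u(x_i)\le b_i,\ i=1,\dots,n\}.$$

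It is nonempty, because it contains the interpolant to the true values. A *relaxed interpolant* $s_n$ is an element of $\mathcal K_n$ of least semi-norm. It is a spline with centres among the $x_i$, and it can be computed from a convex quadratic programme [2, Sect. 3]. If there are several, any one may be taken. Optimality means that

$$\langle s_n,u-s_n\rangle_\phi\ge0\qquad\text{for all }u\in\mathcal K_n.\tag{7}$$

Banholzer et al. consider this approximant but prefer least squares. For us its advantage is that $\mathcal K_n$ is closed under convex combinations whose coefficient varies smoothly with $x$. This allows (7) to be localised.

Fix $\chi\in C_c^\infty$ with support in $Q(0,1)$, $0\le\chi\le1$, and $\chi=1$ on $Q(0,3/4)$. For $u\in\mathcal N$, define the local energy and the tail by

$$E(u;x,r)=\|\chi u_{x,r}\|_{H^k},\qquad T(u;x,r)=\sum_{t=0}^\infty8^{-t}\sup_{Q(x,2^tr)}|u| .$$

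Both are finite, by (N3) and (4). In this section constants depend only on $d$, $\nu$ and $\chi$.

**Lemma 1** *Let $u\in\mathcal N$, and let $\psi\in H^k$ be supported in $Q(0,5/8)$. Then*

$$|\langle(1-\chi)u_{x,r},\psi\rangle_\phi|\le C\,T(u;x,r)\|\psi\|_{H^k},$$

$$|\langle u_{x,r},\psi\rangle_\phi|\le C\big(E(u;x,r)+T(u;x,r)\big)\|\psi\|_{H^k}.$$

*Proof* By mollification we may take $\psi$ smooth and supported in $Q(0,2/3)$. By (N2), the first pairing equals $\int(1-\chi)u_{x,r}\Lambda^{2k}\psi$. If $k$ is an integer, it vanishes.

Otherwise $2k\ge3$, and off the support of $\psi$ the function $\Lambda^{2k}\psi$ is a constant multiple of $\psi*\|\cdot\|_2^{-d-2k}$. Thus $|\Lambda^{2k}\psi(y)|\le C\|\psi\|_{L^2}\|y\|_2^{-d-3}$ outside $Q(0,3/4)$. Integrating over dyadic shells proves the first inequality. The second follows on adding $\langle\chi u_{x,r},\psi\rangle_\phi$. □

The next estimate places no condition on the sample points.

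**Proposition 1** *Let $f\in\mathcal N$, $e=s_n-f$, and $F(x,r)=E(f-f^*;x,r)+T(f-f^*;x,r)$. For all $x\in\mathbb R^d$ and $r>0$,*

$$E(e;x,r/2)\le\tfrac18E(e;x,r)+C_1\big(T(e;x,r)+F(x,r)\big).\tag{8}$$

*Proof* Abbreviate the three quantities on the right by $E$, $T$ and $F$. Put $\omega=\chi(2\,\cdot)$, $v=\chi e_{x,r}$ and $\psi=\omega^2v=\omega^2e_{x,r}$.

At every point, $s_n-\psi((\cdot-x)/r)$ is a convex combination of $s_n$ and $f$. It therefore lies in $\mathcal K_n$, and (7) gives $\langle(s_n)_{x,r},\psi\rangle_\phi\le0$. Insert the decomposition

$$(s_n)_{x,r}=v+(1-\chi)e_{x,r}+(f-f^*)_{x,r}+f^* .$$

Since $\|\psi\|_{H^k}\le CE$, Lemma 1 yields

$$(\Lambda^kv,\Lambda^k(\omega^2v))_{L^2}\le CE\,(T+F).\tag{9}$$

As $k\ge1$, we have $\big||\xi|^k-|\xi'|^k\big|\le k|\xi-\xi'|(|\xi'|+|\xi-\xi'|)^{k-1}$. Taking Fourier transforms and using Young's inequality, we obtain the commutator bound

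$$\|\Lambda^k(\omega g)-\omega\Lambda^kg\|_{L^2}\le C\|g\|_{H^{k-1}},\qquad g\in H^k.$$

Apply it with $g=\omega v$ and then with $g=v$. The left side of (9) then differs from $\|\Lambda^k(\omega v)\|_{L^2}^2$ by at most $CE\|v\|_{H^{k-1}}$. Also $\|\omega v\|_{L^2}^2\le CE\|v\|_{H^{k-1}}$ and $\chi e_{x,r/2}=(\omega v)(\cdot/2)$. Hence

$$E(e;x,r/2)^2\le CE\,\big(\|v\|_{H^{k-1}}+T+F\big).$$

Finally, $\|v\|_{H^{k-1}}\le\theta E+C_\theta\|v\|_{L^2}$ for every $\theta>0$, and $\|v\|_{L^2}\le CT$. A sufficiently small $\theta$ gives (8). □

## 4 A radial basis function method for data with error bounds

### 4.1 Construction of response surface

The response surface in iteration $n$ is the relaxed interpolant $s_n$. It involves no weights and no regularisation parameter.

### 4.2 Determination of next evaluation point

Given a *margin* $\eta_n>0$, we set

$$f_n^*=\min\Big\{U_n-\eta_n,\ \min_{\mathcal X}s_n\Big\}.\tag{10}$$

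The next point $x_{n+1}$ and an augmented surface $\tilde s_n$ solve

$$\min_{y\in\mathcal X,\ u\in\mathcal K_n}\|u\|_\phi\quad\text{s.t.}\quad u(y)=f_n^* .\tag{11}$$

Every unsampled $y$ is feasible. Subsets of $\mathcal K_n$ with bounded semi-norm are uniformly bounded and equicontinuous on $\mathcal X$, by (4) and (5). Weak compactness therefore gives a solution. For fixed $y$, problem (11) is again a convex quadratic programme.

If $x_{n+1}$ has been sampled before, it is evaluated again. For exact data this cannot happen. In that case (10) is an admissible target in Gutmann's sense, and (11) is exactly his rule.

**Lemma 2** *We have $\tilde s_n(x_{n+1})\le U_n-\eta_n$. If $u\in\mathcal K_n$ and $\min_{\mathcal X}u\le U_n-\eta_n$, then*

$$\|\tilde s_n-s_n\|_\phi^2\le\|\tilde s_n\|_\phi^2-\|s_n\|_\phi^2\le\|u\|_\phi^2-\|s_n\|_\phi^2 .$$

*Proof* The first claim follows from (10), and the left inequality from (7). If $f_n^*=\min_{\mathcal X}s_n$, then $\|\tilde s_n\|_\phi=\|s_n\|_\phi\le\|u\|_\phi$. Otherwise $u(y)\le f_n^*<s_n(y)$ for some $y\in\mathcal X$. A convex combination of $u$ and $s_n$ is then feasible in (11), and its semi-norm is at most $\|u\|_\phi$. □

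### 4.3 Choice of target value

The iterations are grouped into cycles $\ell=1,2,\dots$, each of which moves from global to local search, as in [10]. Cycle $\ell$ begins with one iteration with margin

$$\eta_n=\ell\,(1+\|s_n\|_\phi).\tag{12}$$

It continues with blocks $j=1,\dots,2^\ell$. Block $j$ consists of $L_{\ell,j}$ iterations with the same margin, where

$$\eta_n=4^{-j},\qquad L_{\ell,j}=\Big\lceil\frac{\ell\,2^\ell}{(\ell+j)^2}+\Big(\frac{2^\ell}{j}\Big)^{1/2}\Big\rceil .\tag{13}$$

The idea of spreading a budget over all scales in decreasing shares is taken from [3]. The first term in $L_{\ell,j}$ serves noisy data, and the second serves exact data. Cycle $\ell$ has at most $5\cdot2^\ell$ iterations, so it is complete after $n_0+10\cdot2^\ell$ evaluations.

### 4.4 Summary of the method

**Algorithm 1**

0. **Initial step:** Evaluate $f$ on a fixed $\mathcal P$-unisolvent set $\{x_1,\dots,x_{n_0}\}\subset\mathcal X$.
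1. **Iteration step:** For $n=n_0,n_0+1,\dots$
   - Compute $s_n$ and $U_n$.
   - Take the next margin $\eta_n$ from (12) and (13), and define $f_n^*$ by (10).
   - Find $x_{n+1}$ from (11), and evaluate $f$ there to obtain $[a_{n+1},b_{n+1}]$.

Ties may be broken by any measurable rule.

## 5 Convergence of method

### 5.1 Assumptions on error bounds and objective

We call $f(x_i)-a_i$ the *lower gap* and $b_i-f(x_i)$ the *upper gap* of observation $i$. Let $\mathcal G_n$ be the $\sigma$-field generated by the first $n$ observations and the points $x_1,\dots,x_{n+1}$.

**Assumption 1** (sharp bounds) There are $\alpha\ge0$ and $0<c_1\le1\le c_2$ such that, for all $n\ge0$, each of the two gaps $\xi$ of observation $n+1$ satisfies

$$c_1t^\alpha\le\mathbb P(\xi\le t\mid\mathcal G_n)\le c_2t^\alpha,\qquad0<t\le1 .$$

Exact data satisfy this with $\alpha=0$. Uniform or truncated Gaussian noise on $[-\epsilon,\epsilon]$, reported with $\epsilon_i=\epsilon$, satisfies it with $\alpha=1$. The errors may be dependent and biased. Some assumption of this kind is needed if the bounds do not shrink, since arbitrary errors of size $\epsilon$ can hide every feature of $f$ smaller than $\epsilon$.

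**Assumption 2** The objective is the restriction to $\mathcal X$ of a function $f\in\mathcal N$. Its global minimisers lie in the interior of $\mathcal X$, and $f$ is of class $C^{\max\{2,\lceil k\rceil\}}$ in a neighbourhood of them.

Both regularity requirements hold for every $f\in C^{\max\{2,\lceil k\rceil\}}(\mathbb R^d)$, after multiplication by a cut-off function. The number $\lceil k\rceil$ is the order of smoothness used in [2, Corollary 3]. We call a minimiser *nondegenerate* if the Hessian there is positive definite.

### 5.2 Convergence results

Throughout, $\phi$ is one of the three splines of Sect. 2 and $d\ge1$ is arbitrary. We first record that the classical guarantee is retained.

**Theorem 1** *For every continuous $f$, the iterates of Algorithm 1 are dense in $\mathcal X$. Under Assumption 1, $U_n\to f^*$ almost surely.*

Our main result concerns $n(\delta)=\min\{n:U_n-f^*\le\delta\}$.

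**Theorem 2** *Let Assumptions 1 and 2 hold. Then Algorithm 1 has the following properties.*

*(a) Almost surely, $n(\delta)=O\big(I_\alpha(\delta)\log^2(1/\delta)\big)$ as $\delta\to0$.*

*(b) If $\alpha>0$ and all global minimisers are nondegenerate, then almost surely*

$$U_n-f^*=O\big((n^{-1}\log^2n)^{1/\alpha}\big).$$

*(c) If the data are exact and all global minimisers are nondegenerate, then $U_n-f^*=O(e^{-cn})$ for some $c>0$.*

*The implied constants may depend on the problem and on the run.*

Part (a) allows arbitrary sets of interior minimisers. For example, suppose that $\{f-f^*\le t\}$ has volume $O(t^{d/2-\vartheta})$ with $\alpha+\vartheta>0$. Then $I_\alpha(\delta)=O(\delta^{-\alpha-\vartheta})$.

If $\alpha$ is known, the logarithms in (b) can be removed, with convergence in probability in place of almost sure convergence.

**Theorem 3** *Under the hypotheses of Theorem 2(b), let cycle $\ell$ have the blocks $j=1,\dots,\lceil\ell/(2\alpha)\rceil$, with margins $4^{-j}$ and lengths $L_{\ell,j}=\lceil2^{\ell/2+\alpha j}\rceil$. Then $n^{1/\alpha}(U_n-f^*)$ is bounded in probability.*

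The following lower bound applies even to methods designed for the particular $f$.

**Theorem 4** *Let $f$ satisfy Assumption 2, and let $0<\alpha<2$. Let the errors be independent with density proportional to $(1-t^2)^{\alpha-1}$ on $(-1,1)$, and let $\epsilon_i=1$. Suppose that a method uses $n$ evaluations and estimates $\min_{\mathcal X}(f+\psi)$ to within $\delta$ with probability at least $0.9$, for every $\psi\in C_c^\infty$ whose partial derivatives of orders $0,1,2$ are bounded by $1$. Then, for all small $\delta$,*

$$n\ge c\max\big\{\delta^{-\alpha},\ I_\alpha(\delta)/\log(1/\delta)\big\},$$

*where $c>0$ depends neither on $\delta$ nor on the method.*

For this noise, Theorem 2(a) agrees with the lower bound up to logarithms, and Theorem 3 agrees with it in order. The upper bounds are statements about each fixed $f$. We do not claim that their constants are uniform over these perturbations.

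### 5.3 Proof of convergence

From now on $C$ and $c$ are positive constants that may depend on $d$, $\nu$, $\mathcal X$, $f$, $\bar\epsilon$, the initial points and the constants in Assumption 1. They are not random.

**Proof of Theorem 1** We adapt the density argument of [10]. Suppose that a ball around $y_0\in\mathcal X$ contains no iterate. Choose $\psi\in C_c^\infty$ supported in this ball with $\psi(y_0)=1$.

Let $n$ be the first iteration of a cycle. By (4) and (12), $|s_n(y_0)|\le C\eta_n$. Lemma 2 therefore applies to $u=s_n-C'\eta_n\psi$ for a large constant $C'$, and gives $\|\tilde s_n\|_\phi\le C\eta_n$. By (4) and (5), for every $i\le n$,

$$\eta_n-C\le\tilde s_n(x_i)-\tilde s_n(x_{n+1})\le C\eta_n\|x_i-x_{n+1}\|_2^{1/4}.$$

Since $\eta_n\ge\ell$, infinitely many iterates keep a fixed distance from all their predecessors. This contradicts compactness.

As $\mathcal X$ has no isolated points, the set $\{f<f^*+t\}$ receives infinitely many evaluations for each $t>0$. By the conditional Borel–Cantelli lemma, almost surely one of them has upper gap at most $t$. Then $\lim U_n\le f^*+2t$. □

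This proof does not depend on the number or the lengths of the blocks.

#### Counting uncertain iterations

For a cube $Q$ of side $H$, let

$$\mathcal U(Q,M)=\{u\in\mathcal N:\ H^\sigma\|u\|_\phi\le M,\ \sup\nolimits_Q|u|\le M\}.$$

**Lemma 3** *Let $\delta>0$. Suppose that $z_1,\dots,z_N\in Q$ and $u_1,\dots,u_N\in\mathcal U(Q,M)$ satisfy $u_i(z_i)>\delta$ and $|u_i(z_l)|\le3\delta/4$ for all $l<i$. Then $N\le C(M/\delta)^{d/\sigma}$.*

*Proof* By scaling, let $H=\delta=1$. We may assume $M>1$. Let $t_0$ be the least integer for which $h=2^{-t_0}$ satisfies $C_0Mh^\sigma\le1/24$. Then $M\le8^{t_0}$ and $h^{-d}\le CM^{d/\sigma}$. Partition $Q$ into dyadic cubes $D$ of side $h$. For each $D$ that contains some $z_i$, put $M_D=\max\{\sup_D|u_i|:z_i\in D\}>1$.

We first show that $D$ contains at most $C\log(4M_D)$ of the points. Let $V_i$ be the symmetric convex set of affine functions $p$ with $\sup_D|p|\le2M_D$ and $|p(z_l)|\le19/24$ for all $l<i$ with $z_l\in D$.

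Suppose $z_i\in D$. By (6), $V_i$ contains an affine function within $1/24$ of $u_i$ on $D$. So a maximiser $p^*$ of $p(z_i)$ over $V_i$ has $p^*(z_i)\ge23/24$. On the subset $\frac{15}{16}p^*+\frac1{16}V_i$ of $V_i$ we have $p(z_i)\ge\frac78p^*(z_i)>\frac{19}{24}$. Hence

$$\operatorname{vol}V_{i+1}\le(1-16^{-d-1})\operatorname{vol}V_i .$$

Every $V_i$ contains $V_1/(4M_D)$, which proves the claim.

Next we show that, for each integer $0\le t\le t_0$,

$$\#\{D:M_D>3\cdot8^t\}\le C2^{-t}h^{-d}.\tag{14}$$

This is trivial for $t=0$. For $t\ge1$, fix a dyadic cube $D'$ of side $2^th$. Consider the indices $i$ with $z_i\in D'$ for which $|u_i|$ exceeds $3\cdot8^t$ somewhere on the small cube containing $z_i$. For the last such $i$, choose by (6) an affine $p$ within $4^t$ of $u_i$ on $D'$. Then $\sup_{D'}|p|\ge2\cdot8^t$, while $|p(z_l)|\le2\cdot4^t$ for the other indices $l$ under consideration.

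If there are any such $l$, then $p$ varies by at least $8^t$ on $D'$. The points $z_l$ therefore lie in a slab of width $4\sqrt d\,h$. This slab meets at most $C2^{t(d-1)}$ of the small cubes in $D'$. Summing over the $(2^th)^{-d}$ cubes $D'$ gives (14).

Since $M_D\le8^{t_0}$, (14) implies $\sum_D\log(4M_D)\le Ch^{-d}$. □

Call iteration $n$ *$(Q,M,\delta)$-uncertain* if $x_{n+1}\in Q$ and $|u(x_{n+1})|>\delta$ for some $u$ in

$$\mathcal W_n=\{u\in\mathcal U(Q,M):\ a_i\le f(x_i)+u(x_i)\le b_i\text{ for all }i\le n\text{ with }x_i\in Q\}.$$

**Lemma 4** *Let Assumption 1 hold. Fix $N$ cubes, $M>0$, $0<\delta\le1$ and $z\ge0$. With probability at least $1-e^{-z}$, at most*

$$C\delta^{-\alpha}\big(N(M/\delta)^{d/\sigma}+z\big)$$

*iterations of the whole run are $(Q,M,\delta)$-uncertain for one of these cubes $Q$. For exact data this holds surely, with $\alpha=z=0$.*

*Proof* Assign each uncertain iteration $n$ to the first cube for which it is uncertain. The corresponding set $\mathcal W_n$ contains $0$ and decreases with $n$. Let $[-w^-,w^+]$ be the smallest closed interval containing the values $u(x_{n+1})$, $u\in\mathcal W_n$. With $\delta_t=(5/4)^t\delta$, there is a unique integer $t\ge0$ such that $\delta_t<w^-+w^+\le\delta_{t+1}$. All of these quantities are $\mathcal G_n$-measurable.

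If $w^+\ge w^-$, call the iteration *successful* when the new upper gap is at most $\delta/8$. Otherwise use the new lower gap. After a success, the values of $\mathcal W_{n+1}$ at $x_{n+1}$ lie in an interval of length at most $\delta_{t+1}/2+\delta/8\le3\delta_t/4$.

Consider the successes with a given $Q$ and $t$. For each of them, choose two elements of $\mathcal W_n$ whose difference exceeds $\delta_t$ at $x_{n+1}$. These differences satisfy the hypotheses of Lemma 3 with $2M$ and $\delta_t$. Summing over $t$ and $Q$, we see that there are at most $\Gamma=CN(M/\delta)^{d/\sigma}$ successes. For exact data every uncertain iteration is successful, and we are done.

In general, an uncertain iteration succeeds with conditional probability at least $\pi_0=c_1(\delta/8)^\alpha$. Let $Y_n$ count the uncertain iterations, and $Y_n'$ the successes, before iteration $n$. Since $1-(1-e^{-1})\pi_0\le e^{-\pi_0/2}$, the process $\exp(\pi_0Y_n/2-Y'_n)$ is a supermartingale starting at $1$. Thus $\mathbb E\exp(\pi_0Y_\infty/2)\le e^\Gamma$, and Markov's inequality completes the proof. □

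#### Local accuracy of the response surface

For the rest of this section, Assumption 2 is in force. Put

$$r_j=2^{-j},\qquad A_j=\{x\in\mathcal X:f(x)-f^*\le r_j^2\}.$$

There are $j_0\ge1$ and $C_f\ge1$ such that, for all $j\ge j_0$ and $x\in A_j$,

$$Q(x,2r_j)\subset\mathcal X,\qquad\sup_{Q(x,2r_j)}(f-f^*)\le C_fr_j^2,\qquad F(x,r_j)\le C_fr_j^2 .\tag{15}$$

To see this, note that the sets $A_j$ shrink to the set of minimisers. So there is $\rho\in(0,1]$ such that, for large $j$, the cubes $Q(x,\rho)$ with $x\in A_j$ lie in a fixed compact subset of $\operatorname{int}\mathcal X$ near which $f$ has the assumed smoothness. Taylor expansion with step $r_j$ and the inequality $f\ge f^*$ give $\|\nabla f(x)\|_2\le Cr_j$. Hence, for $r_j\le r\le\rho$, the function $(f-f^*)_{x,r}$ and its derivatives up to order $\lceil k\rceil$ are bounded by $Cr^2$ on $Q(0,1)$. For $r\ge\rho$, (4) gives $\sup_{Q(x,r)}|f-f^*|\le Cr^2$. These bounds imply (15).

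For $j\ge j_0$ define

$$N_j=r_j^{-d}\operatorname{vol}\{x\in\mathcal X:f(x)-f^*\le C_fr_j^2\}.$$

Then $N_j\ge1$ by (15), and $N_{j+1}\le2^dN_j$. Summing a geometric series under the integral sign gives

$$\sum_{i=j_0}^jN_ir_i^{-2\alpha}\le CI_\alpha(r_j^2).\tag{16}$$

Let $\kappa\in(0,1/8]$ be a constant, to be fixed below. For $j>j_0$, the *cells of level $j$* are the closed cubes of the grid of mesh $\kappa r_j$ that meet $Q(x,r_j)$ for some $x\in A_j$. By (15) there are at most $\kappa^{-d}N_j$ of them.

A cell of level $j$ is *marked* once it contains an observation with lower gap at most $\kappa r_j^2$ and an observation with upper gap at most $\kappa r_j^2$. Let $J_n$ be the largest $j\ge j_0$ such that all cells of levels $j_0+1,\dots,j$ are marked after $n$ evaluations. The sequence $J_n$ is nondecreasing. Cells are used only in the analysis.

Suppose that $j_0<i\le J_n$ and $x\in A_i$. Let $w\in\mathcal N$ be such that $f+w$ respects the first $n$ error bars at all sample points in $Q(x,3r_i/2)$. Each point of $Q(x,r_i)$ lies in a marked cell. That cell contains a point where $w\le\kappa r_i^2$ and a point where $w\ge-\kappa r_i^2$. Apply (5) and absorb the supremum into the left side. For small $\kappa$ this gives

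$$\sup_{Q(x,r_i)}|w|\le2\kappa r_i^2+C_2\kappa^{1/4}r_i^\sigma\|w\|_\phi ,\tag{17}$$

where $C_2$ depends only on $d$ and $\nu$.

We shall use the truncated error $e^{x,i}=\chi((\cdot-x)/r_{i-1})\,e$, where $e=s_n-f$. It satisfies

$$e^{x,i}=e\ \text{ on }Q(x,3r_i/2),\qquad r_i^\sigma\|e^{x,i}\|_\phi\le E(e;x,r_{i-1}).\tag{18}$$

The next lemma replaces the native space scaling $r^\sigma$ by $r^2$.

**Lemma 5** *There is $K\ge1$ such that, for every sufficiently small $\kappa$, all $n\ge n_0$, all $j_0\le i\le J_n$ and all $x\in A_i$,*

$$E(e;x,r_i)\le Kr_i^2,\qquad T(e;x,r_i)\le Kr_i^2 .$$

*Proof* Since $f\in\mathcal K_n$, we have $\|e\|_\phi\le2\|f\|_\phi$. Also $|e|\le2\bar\epsilon$ at the initial points. By (N3) and (4), there is $K'\ge2$ such that both quantities are at most $K'r_{j_0}^2$ for $i=j_0$. Put $K=\max\{K',8C_1(K'+C_f)\}$. Let $\kappa$ be small enough for (17), and such that

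$$2\kappa+4KC_2\kappa^{1/4}\le1/10 .\tag{19}$$

We prove by induction that $E(e;x,r_i)\le Kr_i^2$ and $T(e;x,r_i)\le K'r_i^2$. Let $j_0<i\le J_n$ and $x\in A_i\subset A_{i-1}$. Proposition 1 and (15) give

$$E(e;x,r_i)\le\big(K/8+C_1(K'+C_f)\big)r_{i-1}^2\le Kr_i^2 .$$

Applying (17) to $w=e^{x,i}$ and using (18) and (19), we find $\sup_{Q(x,r_i)}|e|\le r_i^2$. Therefore

$$T(e;x,r_i)=\sup_{Q(x,r_i)}|e|+\tfrac18T(e;x,r_{i-1})\le(1+K'/2)r_i^2\le K'r_i^2 .\qquad\square$$

On a cell of level $j$ that contains a global minimiser we have $f-f^*\le C\kappa^2r_j^2$, with $C$ independent of $\kappa$. We now fix $\kappa$ so small that (17), (19) and Lemma 5 hold, and also

$$U_n-f^*\le r_j^2/2\qquad\text{whenever }j_0<j\le J_n.\tag{20}$$

#### The cost of one level

For $j\ge j_0$, call iteration $n$ a *$j$-step* if

$$\eta_n=r_j^2,\qquad J_n=j,\qquad U_n-f^*\le r_j^2/2 .$$

Let $Z_j$ be the number of $j$-steps in the whole run.

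**Proposition 2** *Let Assumptions 1 and 2 hold, let $j\ge j_0$, and let $q\ge1$ be an integer. With probability at least $1-CN_je^{-cq^d}$,*

$$Z_j\le Cq^d\Big(1+\sum_{\substack{j_0<i\le j\\ j-i\le C\log(2q)}}N_ir_i^{-2\alpha}\Big).\tag{21}$$

*For exact data, (21) holds surely with $q=1$ and $\alpha=0$. The constants do not depend on $j$ or $q$.*

*Proof* **Step 1: unmarked cells contain holes.** Put $K_1=C_f+K+1$. Call an observation *blocking* if its lower gap is less than $(K+K_1)r_j^2$.

Fix a cell of level $j+1$. By Assumption 1, there is $c'>0$, independent of $j$, with the following property. The conditional probability that a new observation has upper gap at most $\kappa r_{j+1}^2$ is at least $c'$ times the conditional probability that it is blocking. Let $B_n$ be the number of blocking observations in the cell after $n$ evaluations. Then

$$(1+c')^{B_n}\,\mathbf 1\{\text{no observation in the cell so far has upper gap}\le\kappa r_{j+1}^2\}$$

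is a nonnegative supermartingale starting at $1$. The same holds with lower gaps in the indicator.

We apply the maximal inequality to both processes and sum over the cells. Outside an event of probability $CN_je^{-cq^d}$, no cell of level $j+1$ ever holds $q^d$ blocking observations while it is unmarked. For exact data this is always true with $q=1$, since unmarked cells are then empty. We work outside the exceptional event.

**Step 2: the augmented surface is close to $s_n$.** Let $n$ be a $j$-step. Some cell of level $j+1$ is unmarked, and it lies in $Q(x,5r_j/8)$ for some $x\in A_{j+1}\subset A_j$. Divide it into $q^d$ congruent cubes. The interior of one of them contains no blocking observation.

Let $\zeta$ be a rescaled copy of a fixed smooth bump, supported in this interior, with $0\le\zeta\le1$ and $\zeta(y_0)=1$ at the centre $y_0$. Then $y_0\in\mathcal X$ and $\|\zeta_{x,r_j}\|_{H^k}\le Cq^\sigma$. Put

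$$u=s_n-K_1r_j^2\zeta .$$

By Lemma 5, $|s_n-f|\le Kr_j^2$ on $Q(x,r_j)$. Thus $f-(K+K_1)r_j^2\le u\le s_n$ on the support of $\zeta$, and so $u\in\mathcal K_n$. By (15),

$$u(y_0)\le f^*+(C_f+K-K_1)r_j^2=f^*-r_j^2\le U_n-\eta_n .$$

Apply Lemma 1 to $e$ and to $f-f^*$. With Lemma 5 and (15), this gives $|\langle(s_n)_{x,r_j},\zeta_{x,r_j}\rangle_\phi|\le Cq^\sigma r_j^2$. Expanding the square, we obtain $r_j^{2\sigma}(\|u\|_\phi^2-\|s_n\|_\phi^2)\le Cq^{2\sigma}r_j^4$. Lemma 2 now yields

$$\|\tilde s_n-s_n\|_\phi\le C_3q^\sigma r_j^{2-\sigma}.\tag{22}$$

**Step 3: every $j$-step is uncertain.** Write $y=x_{n+1}$ and $g=\tilde s_n-f$. Then $f+g\in\mathcal K_n$ and, by Lemma 2,

$$g(y)\le-(f(y)-f^*)-r_j^2/2 .\tag{23}$$

Suppose first that $j=j_0$ or $y\notin A_{j_0+1}$. Then $|g(y)|\ge r_{j_0}^2/4$ by (23), and $\|g\|_\phi\le Cq^\sigma$ by (22). Let $Q_0\supset\mathcal X$ be a fixed cube. By (4), the iteration is $(Q_0,Cq^\sigma,r_{j_0}^2/5)$-uncertain.

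Otherwise, let $i$ be the largest index with $j_0<i\le j$ and $y\in A_i$. By (23), $|g(y)|\ge r_i^2/4$. The function $w=e^{y,i}+\tilde s_n-s_n$ agrees with $g$ on $Q(y,3r_i/2)$. By (18), Lemma 5 and (22),

$$r_i^\sigma\|w\|_\phi\le(4K+\beta)r_i^2,\qquad\text{where }\beta=C_3q^\sigma2^{-(2-\sigma)(j-i)} .$$

Now (17) and (19) give

$$r_i^2/4\le\sup_{Q(y,r_i)}|w|\le(1+\beta)r_i^2/10 .$$

It follows that $\beta\ge1$. Because $\sigma<2$, this forces $j-i\le C\log(2q)$.

Let $Q$ be a cube of the grid of mesh $r_i$ that contains $y$. Since $Q\subset Q(y,r_i)$, the function $w$ shows that the iteration is $(Q,Cq^\sigma r_i^2,r_i^2/5)$-uncertain. Moreover $Q$ meets $A_i$, and by (15) at most $N_i$ cubes of this grid do so.

**Step 4: counting.** Apply Lemma 4 with $z=q^d$, once to $Q_0$ and once for each index $i$ allowed in Step 3. The resulting bounds are $Cq^d$ and $Cq^dN_ir_i^{-2\alpha}$, and their sum gives (21). The additional failure probability is at most $C\log(2q)e^{-q^d}\le Ce^{-q^d/2}$. For exact data, use the deterministic part of Lemma 4. □

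#### Proofs of the rates

By Theorem 1, almost surely there is $\ell_0$ such that $U_n-f^*\le r_{j_0}^2/2$ from the start of cycle $\ell_0$ onwards. For exact data this holds in every run.

Let $\ell\ge\ell_0$ and $j\ge j_0$. Suppose that $J_n\ge j$ at the start of block $j$ of cycle $\ell$, and that $L_{\ell,j}>Z_j$. By (20), every iteration of this block with $J_n=j$ is a $j$-step. Not all of its iterations can be $j$-steps, so $J_n\ge j+1$ at its end. Induction and (20) give, for every $J>j_0$ not exceeding the number of blocks,

$$L_{\ell,j}>Z_j\ \ (j_0\le j<J)\quad\Longrightarrow\quad U_n-f^*\le4^{-J}\text{ at the end of cycle }\ell.\tag{24}$$

**Proof of Theorem 2** (a) Write $\mathcal I_j=I_\alpha(4^{-j})$. This sequence increases, and $c\le\mathcal I_j\le C4^{j(\alpha+d/2)}$. By (16), $N_j\le C\mathcal I_j$.

Letting $q\to\infty$ in Proposition 2 shows that each $Z_j$ is almost surely finite. Next take the least $q\ge1$ with $cq^d\ge\log(j^2N_j)$, where $c$ is the constant in Proposition 2. The failure probabilities are then summable over $j$. By (16) and the Borel–Cantelli lemma, almost surely there is a finite $R$ such that

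$$Z_j\le R\,\mathcal I_j\log(2+j\mathcal I_j)\qquad\text{for all }j\ge j_0 .$$

Given $R'\ge1$ and $J$, let $\ell$ be the least integer with $2^\ell\ge R'J^2\mathcal I_J$. For large $J$ we have $\ell\ge\ell_0$, $J\le2^\ell$ and $c\log(2+J\mathcal I_J)\le\ell\le CJ$, with $c$ and $C$ independent of $R'$. Thus, for $j\le J$,

$$L_{\ell,j}\ge\frac{\ell\,2^\ell}{(\ell+J)^2}\ge cR'\,\mathcal I_J\log(2+J\mathcal I_J).$$

If $R'>R/c$, then (24) gives $n(4^{-J})\le n_0+20R'J^2\mathcal I_J$ for all large $J$. Since $I_\alpha(\delta/4)\le4^{\alpha+d/2}I_\alpha(\delta)$, the claim follows for all small $\delta$.

(b) If all global minimisers are nondegenerate, there are finitely many of them. Moreover, $f-f^*$ is at least a constant times the squared distance to the nearest one. Hence $N_j\le C$ and, for $\alpha>0$, $I_\alpha(\delta)\le C\delta^{-\alpha}$. Now apply (a).

(c) Again $N_j\le C$. Proposition 2 with $q=1$ gives a constant $Z\ge1$ such that $Z_j\le Z$ for all $j$. By (13), $L_{\ell,j}>Z$ whenever $j<2^\ell/Z^2$. For large $\ell$, (24) therefore shows that the error is at most $4^{-\lfloor2^\ell/Z^2\rfloor}$ after $n_0+10\cdot2^\ell$ evaluations. As $U_n$ is nonincreasing, this proves (c). □

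**Proof of Theorem 3** Theorem 1, Proposition 2 and (24) remain valid for the new blocks. Cycle $\ell$ is now complete after $C2^\ell$ evaluations.

Fix $z\ge1$ and $J>j_0$. For $j_0\le j<J$, apply Proposition 2 with $q=\lceil(z+J-j)^{1/d}\rceil$, and recall that $N_j\le C$. With probability at least $1-Ce^{-cz}$, all these $j$ satisfy

$$Z_j\le C(z+J-j)4^{\alpha j}\le C_4z\,2^{\alpha(J+j)} .$$

Take $J=\lfloor\ell/(2\alpha)\rfloor-t$, where the integer $t\ge0$ satisfies $2^{\alpha t}>C_4z$. Then $L_{\ell,j}>Z_j$ for $j_0\le j<J$. For large $\ell$, (24) shows that the error after cycle $\ell$ is at most $4^{t+1}2^{-\ell/\alpha}$, except with probability $Ce^{-cz}+\mathbb P(\ell_0>\ell)$. Let $\ell\to\infty$ and then $z\to\infty$. □

**Proof of Theorem 4** We use the usual argument with disjoint bumps. Let $\varrho$ be the noise density. For every shift $\tau$,

$$\int\big(\sqrt{\varrho(t-\tau)}-\sqrt{\varrho(t)}\big)^2dt\le C|\tau|^\alpha .\tag{25}$$

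It suffices to check this for small $\tau$. The points within $2|\tau|$ of $\pm1$ contribute $O(|\tau|^\alpha)$. The others contribute at most $C\tau^2\int_{|\tau|}^1t^{\alpha-3}dt\le C|\tau|^\alpha$.

Fix $i\ge j_0$ with $r_i^2\ge\delta$, and let $C_5$ be a large constant. A maximal disjoint family of cubes $Q(x,C_5r_i)$ with $x\in A_i$ has $P\ge\max\{1,cr_i^{-d}\operatorname{vol}A_i\}$ members. Each supports an admissible $\psi$ with $|\psi|\le4r_i^2$ and $\psi(x)=-4r_i^2$, so that $\min_{\mathcal X}(f+\psi)\le f^*-3\delta$.

When the objective is $f$, one of these cubes receives at most $n/P$ evaluations on average. Let $\psi$ be its bump. Consider the event that this cube receives at most $10n/P$ evaluations and the estimate is within $\delta$ of $f^*$. Its probability is at least $0.8$ under $f$ and at most $0.1$ under $f+\psi$.

Stop the method just before it would exceed $10n/P$ evaluations in the cube. This does not affect the event, so the two laws of the stopped run have total variation distance at least $0.7$. Their Hellinger affinity is therefore less than $3/4$.

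On the other hand, an evaluation outside the cube has conditional affinity $1$. By (25), an evaluation inside has conditional affinity at least $1-Cr_i^{2\alpha}$. Backward induction over the evaluations bounds the total affinity from below by $1-C(n/P)r_i^{2\alpha}$. Hence $n\ge cPr_i^{-2\alpha}$.

The largest admissible $i$ gives $n\ge c\delta^{-\alpha}$. Finally,

$$I_\alpha(\delta)\le C+C\sum_{i\ge j_0,\ r_i^2\ge\delta}r_i^{-2\alpha-d}\operatorname{vol}A_i\le Cn\log(1/\delta).\qquad\square$$

## 6 An illustrative example

We apply the theorems to the test problem of [2, Sect. 6]; no numerical experiments are reported here. The objective is

$$f(x)=(3x-1.4)\sin(18x),\qquad x\in[0,1.1],$$

with $f^*\approx-1.489$, and the basis function is the thin plate spline. Here $k=3/2$, so this is an instance of the nonlocal case of Lemma 1.

The function is nonnegative at both end points, so its global minimisers are interior. They are nondegenerate, because $f''(x)=108\cos(18x)-324f(x)$ is positive wherever $f(x)<-1/3$. With exact data, Algorithm 1 therefore converges geometrically.

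In the fixed noise experiment of [2], the errors are uniform with bounds $0.5\,i^{-0.4}$. Suppose instead that they are independent and uniform with the constant bound $0.5$. Theorem 2(b) then gives $U_n-f^*=O(n^{-1}\log^2n)$ almost surely. By comparison, averaging $n$ evaluations taken at a known minimiser would leave an error of order $n^{-1/2}$.

## 7 Conclusions

With one explicit cycle of target values, the RBF method with linear, thin plate or cubic splines converges much faster at smooth nondegenerate interior minima than worst-case native space theory suggests. For exact data the convergence is geometric. For random noise with sharp bounds, the noise need not vanish, and the number of evaluations is bounded by the integral (3) up to logarithms.

Several restrictions remain. The constants may grow rapidly with the dimension, and the subproblems are assumed to be solved exactly. Conservative error bounds violate Assumption 1. Minimisers on the boundary are excluded, because the induction in Lemma 5 needs sample points on all sides of a minimiser. We also leave open whether the regularised least-squares method of [2] admits a similar local analysis.
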